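# Minimax rates and a critical dimension for the regression mode over a linear space of response transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouzebda and Didi estimate the location of the maximum of $m(x,\psi)=\mathbb E(\psi(Y)\mid X=x)$, $x\in\mathbb R^d$, from a stationary ergodic process observed on $[0,T]$. They bound the squared error by the uniform error of the Nadaraya–Watson curve. For one fixed $\psi$ and Hölder smoothness $\beta>2$, this loses a power of $T$. We show that nothing is lost when the squared error is integrated over a linear space of functions $\psi$ of dimension $k\ge d+1$. Under martingale and smoothness conditions, and if the regression functions separate points at a linear rate, the minimax rate is exactly $(\log T/T)^{\beta/(2\beta+d)}$. No uniqueness or curvature of the maximum is assumed. The obstruction is not confined to a worst case. Let $\beta>2$, and consider jump processes with independent marks and nondegenerate noise for which some $\psi$ gives a unique, interior, nondegenerate maximum. If $k>d(d+3)/2$, then $T^{-\beta/(2\beta+d)}$ is a local minimax lower bound at every such model whose regression functions are linearly independent modulo constants. If $k\ge d+2$, it is one at a generic smooth model. Examples show that both thresholds are exact.

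**Keywords** Regression mode · Nadaraya–Watson estimator · Ergodic processes · Continuous time processes · Minimax lower bounds · Tight immersions

**Mathematics Subject Classification** 62G08 · 62G20 · 62C20 · 62M09

## 1 Introduction

In many regression problems one looks for the design point at which the mean response is largest, such as the best dose or the best setting of a machine. The usual estimator maximises a kernel estimate of the curve. The idea is due to Parzen [12] for densities, and was developed for regression by Müller [11] and Ziegler [19], among others. Bouzebda and Didi [4] carried it over to ergodic data in continuous time, and allowed the response to be transformed by an arbitrary function $\psi$. This freedom raises a further question: how well can the maximum be located for many functions $\psi$ at once?

Let $(X_t,Y_t)_{t\ge0}$ be a measurable, stationary and ergodic process in $\mathbb R^d\times\mathbb R^q$, observed on $[0,T]$. Fix measurable functions $\psi_1,\dots,\psi_k$ on $\mathbb R^q$ that are linearly independent modulo constants. Put
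$$\Psi=(\psi_1,\dots,\psi_k),\qquad \psi_a=\langle a,\Psi\rangle,\qquad M(x)=\mathbb E(\Psi(Y_0)\mid X_0=x),$$
so that $m(x,\psi_a)=\langle a,M(x)\rangle$. Natural choices are:

- $\psi_i(y)=y^i$, which gives the polynomial utilities of a scalar response;
- $\psi_i(y)=\mathbb 1\{y\le y_i\}$, which gives the scorings of a graded response;
- $\Psi(y)=y$, which gives the weighted sums of several responses.

Let $\Theta(a)$ maximise $m(\cdot,\psi_a)$ over $\mathcal C=[-1,1]^d$. For a kernel $K$ and a bandwidth $h$, set
$$\widehat f_T(x)=\frac1{Th^d}\int_0^TK\Big(\frac{x-X_t}h\Big)dt,\qquad \widehat M_T(x)=\frac1{Th^d\widehat f_T(x)}\int_0^T\Psi(Y_t)K\Big(\frac{x-X_t}h\Big)dt .$$
The estimator $\widehat\Theta_T(a)$ is the lexicographically first maximiser of $\langle a,\widehat M_T\rangle$ over $\mathcal C$. We set it to $0$ if $\widehat f_T$ is not positive throughout $\mathcal C$.

For a fixed $a$ with a unique nondegenerate maximum, and a Hölder exponent $\beta$, the argument of [4] leads to
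$$\|\widehat\Theta_T(a)-\Theta(a)\|^2=O\Big(\sup_{\mathcal C}\|\widehat M_T-M\|\Big)=O\Big(h^\beta+\Big(\frac{\log T}{Th^d}\Big)^{1/2}\Big)\quad\text{a.s.}\tag{1.1}$$
Theorem 2.4 of [4] is printed without the square, but the square is what its proof gives; see display (4.41) there. With the best $h$, the right side of (1.1) has order $(\log T/T)^{\beta/(2\beta+d)}$. When $\beta>2$ and the kernel has matching order, one expects to do better. Indeed, Tsybakov [15] proved that for $n$ independent observations and one strongly concave curve, the optimal squared error has order $n^{-2(\beta-1)/(2\beta+d)}$.

We determine how much of this improvement survives when $\psi$ varies. The loss is
$$\mathcal L_p(\widetilde\Theta_T)=\int_B\|\widetilde\Theta_T(a)-\Theta(a)\|^p\,da,$$
where $B$ is the open unit ball of $\mathbb R^k$. For $k\ge d+1$ and $p=2$, none of it survives over the class defined in Sect. 2.1: the rate (1.1) is minimax, logarithm included (Theorem 2.3).

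We then ask at which individual models the improvement is lost, working with $\beta>2$ and with jump processes that have independent marks. Under the nondegeneracy conditions of Theorem 2.4, it is lost at a generic model if $k\ge d+2$, and at every model if $k>d(d+3)/2$. This remains so if we integrate only over those $a$ for which the maximum is unique, interior and nondegenerate. With one covariate, three functions $\psi_i$ are already enough. Neither threshold can be lowered (Theorem 2.5).

The closest statistical results concern one curve. Akhavan et al. [2] give a lower bound for the location of its extremum that tracks the curvature. They also show that $(\log n/n)^{\beta/(2\beta+d)}$ is the minimax rate for the extreme value over a Hölder ball, and Wang et al. [17] obtain local minimax rates for the optimisation error. Wegel et al. [18] treat weighted sums of objectives in high-dimensional parametric models, one weight vector at a time. Pooladian et al. [13] show that the jumps of a semi-discrete transport map lead to a squared error of order $n^{-1/2}$. Jumps of $\Theta(\cdot)$ play the same role here, and our task is to show when they must occur.

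For this we borrow the dimension count of Kuiper [9]. He used it to prove that a smooth tight immersion of a closed $d$-manifold spans at most $d(d+3)/2$ dimensions. Our exceptional examples are analogues of the Veronese embedding, which attains his bound. The upper bounds combine the martingale method of [4,8,10] with two known stability properties of convex functions, credited at Lemma 4.3. We know of no earlier minimax rates for the loss $\mathcal L_p$ in this problem, and of no earlier appearance of these thresholds in mode estimation.

Section 2 contains the assumptions and the theorems, and Sect. 3 discusses their limits. The proofs are in Sect. 4, apart from one routine construction given in the Appendix.

## 2 Main results

We write $\|\cdot\|$ for the Euclidean or operator norm, $\lambda$ for Lebesgue measure, and $\mathcal D=[-2,2]^d$. Fix $\beta>0$, let $\ell$ be the largest integer smaller than $\beta$, and put
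$$\|g\|_\beta=\max_{|\alpha|\le\ell}\sup_{\mathcal D}\|D^\alpha g\|+\max_{|\alpha|=\ell}\ \sup_{x\ne x'\in\mathcal D}\frac{\|D^\alpha g(x)-D^\alpha g(x')\|}{\|x-x'\|^{\beta-\ell}} .$$
Two bandwidths will be used:
$$h_T=T^{-1/(2\beta+d)},\qquad \bar h_T=(\log T/T)^{1/(2\beta+d)} .$$
Let $\mathcal F_t=\sigma\{(X_s,Y_s):0\le s\le t\}$, taken to be trivial for $t<0$. An *estimator* is a $\mathcal C$-valued measurable function of the record and of $a$. If $\langle a,M\rangle$ has several maximisers, $\|x-\Theta(a)\|$ denotes the distance to the nearest one.

### 2.1 Assumptions

Fix $\delta>0$ and $L\ge1$.

**(A.1)** The kernel $K$ is $C^\infty$ and supported in $[-1,1]^d$, with $\int K=1$ and $\int u^\alpha K(u)\,du=0$ for $1\le|\alpha|\le\ell$.

**(A.2)** Given $\mathcal F_{t-\delta}$, the vector $X_t$ has a jointly measurable conditional density $f_t$, and $\|f_t\|_\beta\le L$.

**(A.3)** Almost surely, $\bar f_T:=T^{-1}\int_0^Tf_t\,dt\ge1/L$ on $\mathcal C$ for all large $T$.

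**(A.4)** We have $\|M\|_\beta\le L$ and, on $\{X_t\in\mathcal D\}$,
$$\mathbb E(\Psi(Y_t)\mid\mathcal F_{t-\delta},X_t)=M(X_t),\qquad \mathbb E(\|\Psi(Y_t)\|^n\mid\mathcal F_{t-\delta},X_t)\le n!\,L^n\quad(n\ge1).$$

**(A.5)** For all $x,x'\in\mathcal C$, $\|M(x)-M(x')\|\ge\|x-x'\|/L$.

Let $\mathcal P(L)$ be the class of processes that satisfy (A.2)–(A.5) and have $f_t\ge1/L$ on $\mathcal C$ for all $t$.

### Comments on hypotheses

No mixing rate is assumed. Condition (A.3) holds when $\bar f_T$ converges uniformly to a density larger than $1/L$ on $\mathcal C$, which is how ergodicity enters in [4]. The stronger bound in $\mathcal P(L)$ serves only to make the risk bounds uniform.

The first identity in (A.4) is a lagged form of condition (A.6)(i) of [4]. The lag is needed to allow noise. If a process is continuous in probability, its strict past determines $Y_t$, so conditioning on all of that past would force $\Psi(Y_t)=M(X_t)$.

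Condition (A.5) replaces the usual uniqueness and curvature assumptions. It is an identifiability condition: if $M(x)=M(x')$, no $\psi_a$ distinguishes $x$ from $x'$.

Uniqueness for all $a\ne0$ is in fact impossible when $k\ge d+1$. It would make $\Theta$ continuous on the unit sphere, and the Borsuk–Ulam theorem would give $\Theta(a)=\Theta(-a)$ for some $a$. Then $\langle a,M\rangle$ would be constant on $\mathcal C$. This is why we integrate over $a$ instead of taking a supremum.

**Example 2.1** Let $\Psi(y)=y$ and $Y_t=M(X_t)+\varepsilon_t$ with $\|M\|_\beta<\infty$. Suppose that $\varepsilon$ is a centred stationary Gaussian process, independent of $X$, whose covariance vanishes at lags of at least $\delta$. Then (A.4) holds for large $L$, whatever the dependence in $X$.

**Example 2.2** Call a law $P_0$ on $\mathcal D\times\mathbb R^q$ a *reference law* if:

- its design density $f$ is positive on $\mathcal C$, and $\|f\|_\beta<\infty$;
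- its regression function $M_0$ satisfies $\|M_0\|_\beta<\infty$;
- for some $L_1$ and all $x$, the law of $\Psi(Y)$ given $X=x$ has covariance at least $I/L_1$ and $n$th absolute moments at most $n!L_1^n$.

The Appendix gives a bounded function $s(x,y)$ with the following property. Put $\epsilon_0=1/(2\sup\|s\|)$, and call $M$ *admissible* if $\sup_{\mathcal D}\|M-M_0\|\le\epsilon_0$. For such $M$,
$$dP_M=\big(1+\langle M(x)-M_0(x),s(x,y)\rangle\big)\,dP_0\tag{2.1}$$
is a law with design density $f$ and regression function $M$.

Let $(t_j)$ be a stationary renewal process with spacings uniform on $[\delta/2,\delta]$. On each interval $[t_j,t_{j+1})$, let $(X_t,Y_t)$ equal a new independent draw from $P_M$. We write $\mathbb P_M$ and $\mathbb E_M$ for this *jump process*. It is stationary and ergodic, and it satisfies (A.2)–(A.4) with $f_t=f$ and with $L$ depending only on $P_0$ and on a bound for $\|M\|_\beta$.

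### 2.2 Theoretical properties

#### 2.2.1 Minimax rates

For $p\ge2$ and any $\beta>0$, compute $\widehat\Theta_T$ with $h=\bar h_T$ and put
$$\rho_T(p)=(\log T/T)^{\beta/(2\beta+d)}.$$
For $1\le p<2$ and $\beta>2$, compute it with $h=h_T$ and put
$$\rho_T(p)=T^{-(\beta-2+p)/(2\beta+d)}.$$

**Theorem 2.3** *Let $(p,\beta)$ lie in one of these two ranges, and assume (A.1).*

1. *Under (A.2)–(A.5), $\mathcal L_p(\widehat\Theta_T)=O_{\mathbb P}(\rho_T(p))$. For $p\ge2$ the bound also holds almost surely along $T=n\delta$.*
2. *If $k\ge d+1$ and $L$ is large enough, there are $c,C>0$ such that, for all large $T$,*
$$c\,\rho_T(p)\le\inf_{\widetilde\Theta_T}\sup_{\mathcal P(L)}\mathbb E\,\mathcal L_p(\widetilde\Theta_T)\le\sup_{\mathcal P(L)}\mathbb E\,\mathcal L_p(\widehat\Theta_T)\le C\rho_T(p).$$

Thus, after integration over $a$, the rate in (1.1) needs no uniqueness or curvature assumption, and no estimator improves on it over $\mathcal P(L)$.

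#### 2.2.2 The critical dimension

For the rest of this section let $\beta>2$. Call $a$ *regular* for $M$ if $\langle a,M\rangle$ has a unique maximiser over $\mathcal C$, this point is interior, and the Hessian there is nonsingular. These are the conditions placed on the peak in [4]. Let $\mathcal R(M)$ be the set of regular $a\in B$.

Fix a reference law and $0<\eta\le\epsilon_0$. Define the shrinking neighbourhood
$$\mathcal V_T(M_0,\eta)=\Big\{M:\ \|M-M_0\|_\beta\le\eta,\ \ \sup_{\mathcal C}\big(\|M-M_0\|+h_T\|D(M-M_0)\|\big)\le h_T^\beta\Big\}$$
and the local risk over regular directions
$$R_T(\widetilde\Theta_T)=\sup_{M\in\mathcal V_T(M_0,\eta)}\mathbb E_M\int_{\mathcal R(M_0)}\|\widetilde\Theta_T(a)-\Theta(a)\|^2\,da .$$

**Theorem 2.4** *Suppose that $\mathcal R(M_0)\ne\emptyset$. Then*
$$\liminf_{T\to\infty}\ T^{\beta/(2\beta+d)}\inf_{\widetilde\Theta_T}R_T(\widetilde\Theta_T)>0\tag{2.2}$$
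*in each of the following cases.*

1. *$k>d(d+3)/2$, and the components of $M_0$ are linearly independent on $\mathcal C$ modulo constants.*
2. *$k\ge d+2$, and $M_0$ lies in a certain open dense subset of $\{M\in C^\infty(\mathcal D,\mathbb R^k):\mathcal R(M)\ne\emptyset\}$.*

The estimator in (2.2) is allowed to know $P_0$, and (A.5) is not required. The next theorem shows that both thresholds are exact. Adding a constant vector to $M_0$, or multiplying it by a positive number, changes no mode. After such a normalisation, every smooth map is the regression function of a reference law; see the Appendix.

**Theorem 2.5** *Assume (A.1) and take $h=h_T$. The maps below are specified up to the normalisation just described.*

1. *Let $d+1\le k\le d(d+3)/2$. Take linearly independent symmetric matrices $A_1=I,A_2,\dots,A_{k-d}$, and let*
$$M_0(x)=\big(x,\ -\tfrac12x^\top A_1x,\ \dots,\ -\tfrac12x^\top A_{k-d}\,x\big).$$
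*Then $R_T(\widehat\Theta_T)=O\big(T^{-2(\beta-1)/(2\beta+d)}\log T\big)$.*
2. *Let $k=d+1$, and let $M_0$ be close enough in $C^2$ to $(x,-\|x\|^2/2)$. Then $R_T(\widehat\Theta_T)=O\big(T^{-2(\beta-1)/(2\beta+d)}\big)$.*

These maps have regular directions, and their components are linearly independent modulo constants. Since $2(\beta-1)>\beta$, they violate (2.2).

The slow rate also occurs, up to an arbitrarily slowly vanishing factor, at regression functions that do not depend on $T$.

**Corollary 2.6** *Let $M_0$ be as in Theorem 2.4, and let $0<b_T\to0$. For every family of estimators there are maps $M$, arbitrarily close to $M_0$ in $\|\cdot\|_\beta$, such that*
$$\limsup_{T\to\infty}\ b_T^{-1}\,T^{\beta/(2\beta+d)}\,\mathbb E_M\mathcal L_2(\widetilde\Theta_T)=\infty .$$

**Remark 2.7** The proof of (2.2) shows that errors of a fixed size occur on a set of regular directions with expected measure at least $cT^{-\beta/(2\beta+d)}$. For these directions, two distant peaks have heights that the data cannot rank. A normal approximation for each fixed $a$ does not detect them, although they outweigh the contribution of order $T^{-2(\beta-1)/(2\beta+d)}$ that it predicts.

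## 3 Concluding remarks

Bounding the squared error of the mode by the uniform error of the curve is wasteful for one smooth curve. For a linear space of dimension at least $d+1$ it gives the minimax rate. Above dimension $d(d+3)/2$, no jump process covered by Theorem 2.4 allows a better power of $T$ in the local minimax sense.

Our lower bounds are proved for jump processes, and the same proofs apply to independent samples. We do not claim them for every continuous time process, since irregular paths can give faster rates [3]. At an individual model satisfying (A.5), a logarithmic factor separates (2.2) from the upper bound of Theorem 2.3. We have not treated $p<2$ with $\beta\le2$, nor infinite-dimensional families such as the set of all indicators $\mathbb 1\{y\le y'\}$.

## 4 Proofs

Throughout, $T$ is large, and $c,C$ are positive constants that do not depend on $T$. In the upper bounds of Theorem 2.3, these constants and the threshold for $T$ depend only on $d,k,\beta,\delta,L,K$ and $p$. We start with Bernstein's inequality for martingales; see [6] and [10].

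**Lemma 4.1** *Let $\zeta_1,\dots,\zeta_N$ be real martingale differences for a filtration $(\mathcal G_j)$. Suppose that $\mathbb E(|\zeta_j|^n\mid\mathcal G_{j-1})\le\frac12n!\,vb^{n-2}$ for all $n\ge2$, where $v,b$ are constants. Then*
$$\mathbb P\Big(\Big|\sum_j\zeta_j\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(Nv+bx)}\Big).$$
*Consequently $\|\sum_j\zeta_j\|_{L^n}\le C(\sqrt{nNv}+nb)$, with $C$ absolute.*

Put $g=\widehat M_T-M$ and $\Omega_T=\{\inf_{\mathcal C}\bar f_T\ge1/L\}$.

**Lemma 4.2** *Assume (A.1), (A.2) and (A.4), and let $h\in\{h_T,\bar h_T\}$. There is an event $\mathcal E_T\subset\Omega_T$ with $\mathbb P(\Omega_T\setminus\mathcal E_T)\le T^{-2}$, on which $\widehat f_T>0$ throughout $\mathcal C$, and such that the following hold.*

*(i) If $h=\bar h_T$, then $\sup_{\mathcal C}\|g\|\le Ch^\beta$ on $\mathcal E_T$.*

*(ii) Let $h=h_T$, $\beta>2$, $0<\nu\le1$ and $w(u)=\min(u,u^\nu)$. Then*
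$$\xi(\theta)=\mathbb 1_{\mathcal E_T}\sup_{x\in\mathcal C\setminus\{\theta\}}\frac{\|g(x)-g(\theta)\|}{h^\beta\,w(\|x-\theta\|/h)}$$
*satisfies $\sup_{\theta\in\mathcal C}\mathbb E\,\xi(\theta)^4\le C_\nu$.*

### Proof of Lemma 4.2

Let $K_h=h^{-d}K(\cdot/h)$, and define
$$F=\widehat f_T\cdot(1,\widehat M_T),\qquad F^*=\bar f_T\cdot(1,M),\qquad \bar F=K_h*F^*.$$
For $x\in\mathcal C$ and $|\alpha|\le d+1$, conditions (A.2) and (A.4) give
$$h^{|\alpha|}D^\alpha(F-\bar F)(x)=\frac1{Th^d}\int_0^T\zeta_t\,dt=\frac1{Th^d}\int_0^\delta\sum_{j\ge0:\,u+j\delta\le T}\zeta_{u+j\delta}\,du .$$
Here $\zeta_t$ is $(1,\Psi(Y_t))\,(D^\alpha K)((x-X_t)/h)$ minus its conditional expectation given $\mathcal F_{t-\delta}$. The same conditions give $\mathbb E(\|\zeta_t\|^n\mid\mathcal F_{t-\delta})\le n!C^nh^d$.

For each $u$, the inner sum consists of martingale differences for $(\mathcal F_{u+j\delta})_j$. By Lemma 4.1 and Minkowski's inequality, the left side therefore has $L^n$ norm at most $C\sqrt{n/(Th^d)}$ for $2\le n\le Th^d$.

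On a cube $J\subset\mathcal C$ of side $h$, every smooth $\varphi$ satisfies
$$\sup_J|\varphi|\le\sum_{\alpha\in\{0,1\}^d}h^{|\alpha|-d}\int_J|D^\alpha\varphi|,$$
as one sees by iterating the case $d=1$. Hence $W(J)=\sup_J(\|F-\bar F\|+h\|D(F-\bar F)\|)$ satisfies
$$\|W(J)\|_{L^n}\le C\sqrt{n/(Th^d)},\qquad 2\le n\le Th^d.\tag{4.1}$$
Cover $\mathcal C$ by at most $T$ such cubes, and apply Markov's inequality with $n=\lceil3\log T\rceil$. With probability at least $1-T^{-2}$, all of them have $W(J)\le C\sqrt{\log T/(Th^d)}$. Let $\mathcal E_T$ be the intersection of this event with $\Omega_T$.

Since $\|F^*\|_\beta\le C$, Taylor's formula and (A.1) give $\|\bar F-F^*\|\le Ch^\beta$ on $\mathcal C$. If $\beta>2$, they also give $h\|D(\bar F-F^*)\|\le Ch^\beta$. Write $F-F^*=(e_0,e)$. Then
$$\widehat f_T=\bar f_T+e_0,\qquad g=(e-e_0M)/\widehat f_T .$$
On $\mathcal E_T$ we thus have $\widehat f_T\ge1/(2L)$, and (i) follows.

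In case (ii) we also have $h\|D\widehat f_T\|\le C$ on $\mathcal E_T$. So, on this event,
$$\sup_J(\|g\|+h\|Dg\|)\le C(h^\beta+W(J)).$$
Let $Z_i$ be $\mathbb 1_{\mathcal E_T}$ times the supremum of $\|g\|+h\|Dg\|$ over $\{x\in\mathcal C:\|x-\theta\|\le2^ih\}$. This set is covered by $C2^{id}$ cubes, and $(Th^d)^{-1/2}=h^\beta$. Therefore (4.1) gives $\|Z_i\|_{L^n}\le C_n2^{id/n}h^\beta$.

Use the derivative bound when $\|x-\theta\|\le h$, and the bound on $\|g\|$ when $2^{i-1}h<\|x-\theta\|\le2^ih$. This yields
$$h^\beta\xi(\theta)\le Z_0+2\sum_{i\ge1}2^{-(i-1)\nu}Z_i .$$
Taking $L^n$ norms with a fixed $n>\max(4,d/\nu)$ proves (ii). ∎

For the next lemma put
$$\phi(a)=\max_{\mathcal C}\langle a,M\rangle,\qquad G_a(x)=\phi(a)-\langle a,M(x)\rangle .$$
Part (i) rests on a gradient inequality of Chazal et al. [5]; see also [7]. Part (ii) is a form of the stability of randomly perturbed optima proved in [1,14]. We include the short proofs.

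**Lemma 4.3** *Let $M$ be continuous, bounded by $L$, and satisfy (A.5). Then $\Theta(a)$ is unique for almost every $a$, and the following hold.*

*(i) Let $M'$ be continuous with $\epsilon=\sup_{\mathcal C}\|M'-M\|\le1$, and let $\Theta'(a)$ be a measurable maximiser of $\langle a,M'\rangle$. Then $\int_B\|\Theta'-\Theta\|^2da\le C\epsilon$.*

*(ii) For $\epsilon>0$, let*
$$d_\epsilon(a)=\max\{\|x-\Theta(a)\|:\ x\in\mathcal C,\ G_a(x)\le\epsilon\|x-\Theta(a)\|\}.$$
*Then $\int_Bd_\epsilon\,da\le C\epsilon$.*

### Proof of Lemma 4.3

The function $\phi$ is convex and $L$-Lipschitz, and $M(x)$ is a subgradient at $a$ for every maximiser $x$. So $M(x)=\nabla\phi(a)$ for almost every $a$, and (A.5) gives uniqueness.

(i) Define $\phi_1$ from $M'$ in the same way. Almost everywhere,
$$\|\Theta'-\Theta\|\le L\|M(\Theta')-M(\Theta)\|\le L(\epsilon+\|\nabla\phi_1-\nabla\phi\|).$$
Let $u$ be the restriction of $\phi_1-\phi$ to a segment of $[-1,1]^k$ parallel to an axis. Then $|u|\le\sqrt k\,\epsilon$. By convexity, $u'$ has supremum and total variation at most $C$. Hence
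$$\int u'^2=[uu']-\int u\,du'\le C\epsilon .$$
Integrate over the segments and sum over the axes.

(ii) Let $(e_i)$ be the standard basis. For $b>0$ put
$$\omega_b(a)=\sum_{i=1}^k\{\phi(a+be_i)+\phi(a-be_i)-2\phi(a)\}.$$
Each term is nonnegative. For a convex $L$-Lipschitz function $u$ on $\mathbb R$, the second difference with step $b$ has integral $b^2u''(\mathbb R)\le2Lb^2$. Therefore $\int_B\omega_b\le Cb^2$.

Given $x$, condition (A.5) provides $e\in\{\pm e_1,\dots,\pm e_k\}$ with
$$\langle e,M(x)-M(\Theta(a))\rangle\ge\|x-\Theta(a)\|/(L\sqrt k).$$
Bound $\phi(a+be)$ from below by evaluating at $x$, and $\phi(a-be)$ by evaluating at $\Theta(a)$. This gives
$$\omega_b(a)\ge\frac b{L\sqrt k}\|x-\Theta(a)\|-G_a(x).$$
With $b=2L\sqrt k\,\epsilon$ we obtain $\epsilon\,d_\epsilon\le\omega_b$, which proves (ii). ∎

All the lower bounds come from the following combination of Assouad's method with mixtures of hypotheses; see [16, Chap. 2] for both ideas.

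**Lemma 4.4** *For each reference law there is a constant $C_0$ with the following property. For $j$ in a finite set, let $\Gamma_j^+$ and $\Gamma_j^-$ be families of $N$ continuous maps $\mathcal D\to\mathbb R^k$. Assume that two maps have disjoint supports if they have different indices $j$ or are different members of one family, and that each map $\gamma$ satisfies*
$$\exp\Big(C_0T\int\|\gamma\|^2\Big)\le1+N/4.\tag{4.2}$$
*Assume that the continuous map $M_*$ and all the maps*
$$M=M_*+\sum_j\gamma_j,\qquad\gamma_j\in\Gamma_j^{\sigma_j},\quad\sigma_j\in\{+,-\},\tag{4.3}$$
*are admissible. Let $A\subset B$ be a Borel set and $r>0$. Suppose that for each $a\in A$ there are an index $j$ and sets $E^+,E^-$, at distance at least $2r$, such that for every map (4.3) all maximisers of $\langle a,M\rangle$ lie in $E^{\sigma_j}$.*

*Then, for every estimator, one of the maps (4.3) satisfies*
$$\int_A\mathbb P_M\big(\|\widetilde\Theta_T(a)-\Theta(a)\|\ge r\big)\,da\ge\lambda(A)/4 .$$

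### Proof of Lemma 4.4

The record is a function of the renewal times and of $n=\lfloor2T/\delta\rfloor+2$ independent draws from $P_M$. The renewal times are independent of the draws, and their law does not involve $M$.

Independently for each $j$, choose $\sigma_j$ uniformly, and then choose $\gamma_j$ uniformly in $\Gamma_j^{\sigma_j}$. Fix $a\in A$ with its index $j$, and condition on the choices at all other indices. Let $P$ be the law (2.1) with $\gamma_j$ omitted.

Adding $\gamma$ multiplies $P$ by $1+v_\gamma$, where $v_\gamma$ has mean zero under $P$ and $|v_\gamma(x,y)|\le C\|\gamma(x)\|$. Also $v_\gamma v_{\gamma'}=0$ for different members of one family. Hence the law $\mathbb Q^\pm$ of the draws given $\sigma_j=\pm$ satisfies
$$\chi^2(\mathbb Q^\pm,P^{\otimes n})=\frac1{N^2}\sum_{\gamma\in\Gamma_j^\pm}\Big\{\Big(1+\int v_\gamma^2\,dP\Big)^n-1\Big\}\le\frac14,$$
by (4.2) with a suitable $C_0$. So each $\mathbb Q^\pm$ is within $1/4$ of $P^{\otimes n}$ in total variation, and the two are within $1/2$ of each other. Every test of $\sigma_j$ therefore errs with probability at least $1/4$.

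Consider the test that answers $+$ when $\widetilde\Theta_T(a)$ is at distance less than $r$ from $E^+$. It errs only if $\|\widetilde\Theta_T(a)-\Theta(a)\|\ge r$. Average over the other choices and integrate over $A$. ∎

Fix a $C^\infty$ function $\chi$ with $0\le\chi\le1$, supported in $(-1,1)^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. A sum of disjointly supported translates of $\pm\tau h^\beta\chi(\cdot/h)$ has $\|\cdot\|_\beta$ norm at most $C\tau$. The same is true with $\chi_1(u)=u_1\chi(u)$ in place of $\chi$. Below, $\tau>0$ is a small constant.

### Proof of Theorem 2.3

*Upper bounds.* Let $p\ge2$. Since $\mathcal C$ is bounded, Lemmas 4.2(i) and 4.3(i) give $\mathcal L_p\le C\mathcal L_2\le C\bar h_T^\beta$ on $\mathcal E_T$.

Now let $1\le p<2$, $h=h_T$ and $\nu=(2-p)/2$. For an integer $j\ge1$ put
$$D_j(a)=\max\big\{\|x-\Theta(a)\|:\ x\in\mathcal C,\ G_a(x)\le jh^\beta w(\|x-\Theta(a)\|/h)\big\}.$$
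Since $w(u)\le u$, we have $D_j\le d_\epsilon$ with $\epsilon=jh^{\beta-1}$. On the set $\{2^ih<D_j\le2^{i+1}h\}$, $i\ge0$, the same holds with $\epsilon=jh^{\beta-1}2^{i(\nu-1)}$. Lemma 4.3(ii) therefore gives
$$\int_BD_j^p\,da\le Cjh^{\beta-1}h^{p-1}\Big(1+\sum_{i\ge0}2^{i(p+\nu-2)}\Big)\le Cjh^{\beta-2+p}.$$

On $\mathcal E_T$, the definition of $\widehat\Theta_T(a)$ implies
$$G_a(\widehat\Theta_T(a))\le\langle a,\,g(\widehat\Theta_T(a))-g(\Theta(a))\rangle .$$
So the error is at most $D_j(a)$ on $\mathcal E_T\cap\{j-1\le\xi(\Theta(a))<j\}$. By Lemma 4.2(ii), this event has probability at most $Cj^{-4}$. Summing over $j$, we find
$$\mathbb E(\mathcal L_p\mathbb 1_{\mathcal E_T})\le Ch^{\beta-2+p}.$$

In both ranges it follows that $\mathbb E(\mathcal L_p\mathbb 1_{\Omega_T})\le C\rho_T(p)$. Under (A.3), $\mathbb 1_{\Omega_T}\to1$ almost surely, and on $\mathcal P(L)$ the event $\Omega_T$ is sure. This proves the bounds in probability and in mean. The almost sure bound follows from the Borel–Cantelli lemma applied to $\Omega_{n\delta}\setminus\mathcal E_{n\delta}$.

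*Reduction for the lower bounds.* Take a reference law with a constant regression function $\mu$; one is given in the Appendix. Write $x=(x_1,x')$, where $x'$ is absent if $d=1$. We use maps
$$M=\mu+\epsilon_1\big(x,m(x),0,\dots,0\big),\qquad m(x)=-\frac\kappa2x_1^2-\frac12\|x'\|^2+\sum_j\gamma_j(x),$$
with $0\le\kappa\le1$ and scalar bumps $\gamma_j$. For a small fixed $\epsilon_1>0$ these maps are admissible, and the jump processes lie in $\mathcal P(L)$ for large $L$. Lemma 4.4 will be applied to the maps $\epsilon_1\gamma_je_{d+1}$.

If $a_{d+1}>0$, then $\Theta(a)$ maximises $m(x)+\langle v,x\rangle$, where $v=(a_1,\dots,a_d)/a_{d+1}$. For a Borel set $V\subset[-1,1]^d$, a change of variables shows that
$$A=\{a\in B:\ a_{d+1}>0,\ v\in V\}\quad\text{has}\quad\lambda(A)\ge c\lambda(V).$$

*Lower bound for $p\ge2$.* Take $h=\bar h_T$, $\kappa=0$ and $H=\max(h,h^{\beta/2})$. Let $z_j'$ run through $2H\mathbb Z^{d-1}\cap[-\frac12,\frac12]^{d-1}$; there is a single index if $d=1$. Let $\Gamma_j^\pm$ consist of the bumps
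$$\tau h^\beta\chi\Big(\frac{x-(\pm z,z_j')}h\Big),\qquad z\in2h\mathbb Z,\quad[z-h,z+h]\subset[\tfrac14,\tfrac34].$$
Then $N\ge c/h$, while the left side of (4.2) is at most $T^{C\tau^2}$. So (4.2) holds for small $\tau$, and we also take $\tau\le1/10$. Put
$$V=\big\{v:\ |v_1|\le\tau h^\beta/4,\ \ \|v'-z_j'\|\le\sqrt\tau H/2\ \text{ for some }j\big\}.$$
This set has measure at least $ch^\beta$.

Fix $v\in V$ with its index $j$, and let $(\sigma_jz,z'_j)$ be the centre of $\gamma_j$. Up to a constant, the function to be maximised is
$$\Phi(x)=v_1x_1-\tfrac12\|x'-v'\|^2+\sum_i\gamma_i(x).$$
We compare three values.

- The maximum of $\Phi$ exceeds $\tau h^\beta/2$. To see this, evaluate at $(\sigma_jz,v')$ if $\beta>2$, and at $(\sigma_jz,z_j')$ if $\beta\le2$.
- Outside the supports of all the bumps, $\Phi\le\tau h^\beta/4$.
- On the support of $\gamma_i$ with $i\ne j$, we have $\|x'-v'\|\ge H/2$. There $\Phi\le\frac54\tau h^\beta-H^2/8\le0$.

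All maximisers therefore lie in the support of $\gamma_j$, and so in $\{\sigma_jx_1\ge1/4\}$. Lemma 4.4 with $r=1/4$ bounds the risk from below by $c\bar h_T^\beta$.

*Lower bound for $1\le p<2$.* Take $h=h_T$ and $\kappa=h^{\beta-2}$. Let $z_j$ run through $2h\mathbb Z^d\cap[-\frac12,\frac12]^d$, and let $\Gamma_j^\pm$ consist of the single bump $\pm\tau h^\beta\chi_1((x-z_j)/h)$. Since $Th^{2\beta+d}=1$, condition (4.2) holds for small $\tau$.

The Hessian of $\sum_j\gamma_j$ has norm at most $C\tau\kappa$, so $m$ is strictly concave for small $\tau$. Let $V$ be the set of vectors $(\kappa u_1,u')$ with $u\in z_j+[-h/4,h/4]^d$ for some $j$. Then $\lambda(V)\ge c\kappa$.

For such a vector $v$, the gradient of $m(x)+\langle v,x\rangle$ on $z_j+[-h/2,h/2]^d$ is
$$\big(-\kappa(x_1-u_1)+\sigma_j\tau h^{\beta-1},\ -(x'-u')\big).$$
If $\tau\le1/4$, it vanishes at $u+\sigma_j\tau he_1$, which is thus the unique maximiser. Lemma 4.4 with $r=\tau h$ bounds the risk from below by $c\kappa h^p=ch^{\beta-2+p}$. ∎

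From now on $\beta>2$. For a closed ball $U$ in the interior of $\mathcal C$, put
$$\Delta(a)=\max_U\langle a,M\rangle-\sup_{\mathcal C\setminus U}\langle a,M\rangle .$$
We say that $M$ *switches* if there are such a ball $U$ and vectors $a_0,a_1$ for which:

(a) for every $a\in[a_0,a_1]$, the function $\langle a,M\rangle$ has a negative definite Hessian on $U$ and a critical point in the interior of $U$;

(b) $\Delta(a_0)>0>\Delta(a_1)$.

Given the Hessian condition, the critical point exists exactly when the maximum over $U$ exceeds that over $\partial U$. So (a) and (b) persist under small changes of $a_0$ and $a_1$, and under $C^2$-small changes of $M$.

**Lemma 4.5** *Let $M$ be $C^2$ with $\mathcal R(M)\ne\emptyset$.*

*(i) If $k>d(d+3)/2$ and the components of $M$ are linearly independent on $\mathcal C$ modulo constants, then $M$ switches.*

*(ii) If $k\ge d+2$ and $M$ is $C^\infty$, then $M$ can be made to switch by adding an arbitrarily small cubic polynomial.*

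### Proof of Lemma 4.5

Let $a_0$ be regular, with maximiser $x_0$. It is enough to find $a_1$ such that $x_0$ is a critical point of $\langle a_1,M\rangle$ with negative definite Hessian, but is not a global maximiser. Indeed, let $U$ be a small ball centred at $x_0$ on which both Hessians are negative definite. Then (a) holds by linearity. Since $x_0$ maximises both functions over $U$, (b) holds as well.

(i) This step is Kuiper's argument. Requiring the gradient and the Hessian of $\langle b,M\rangle$ to vanish at $x_0$ imposes $d+d(d+1)/2<k$ linear conditions on $b$. So there is a solution $b\ne0$.

By hypothesis $\langle b,M\rangle$ is not constant. Changing the sign of $b$ if necessary, we have $\langle b,M(x)\rangle>\langle b,M(x_0)\rangle$ for some $x\in\mathcal C$. Take $a_1=a_0+tb$ with $t$ large.

(ii) The space $\mathcal N=\{a:\nabla\langle a,M\rangle(x_0)=0\}$ has dimension at least $2$. Let $\mathcal N_-$ be its open subset on which the Hessian at $x_0$ is negative definite. This subset contains $a_0$ but not $-a_0$, and $\mathcal N\setminus\{0\}$ is connected. So $\mathcal N_-$ has a boundary point $a_*\ne0$ in $\mathcal N$.

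The Hessian of $\langle a_*,M\rangle$ at $x_0$ has a null vector $v\ne0$. Put
$$M_\epsilon(x)=M(x)+\epsilon\langle v,x-x_0\rangle^3a_* .$$
The first two derivatives at $x_0$ are unchanged. For small $\epsilon$, the vector $a_0$ remains regular with maximiser $x_0$, because $G_{a_0}(x)\ge c\|x-x_0\|^2$ on $\mathcal C$.

The function $t\mapsto\langle a_*,M_\epsilon(x_0+tv)\rangle$ has zero first and second derivatives at $0$. Its third derivative there is nonzero for all but one value of $\epsilon$. For the other values, $x_0$ does not maximise $\langle a_*,M_\epsilon\rangle$. It then also fails to maximise $\langle a_1,M_\epsilon\rangle$ for $a_1\in\mathcal N_-$ close to $a_*$. ∎

**Proposition 4.6** *Suppose that $M_*$ switches and that $\|M_*-M_0\|_\beta+\eta\le\epsilon_0$, with $\eta>0$. There are $c,r>0$ such that, for all large $T$ and every estimator,*
$$\sup_{M\in\mathcal V_T(M_*,\eta)}\int_{\mathcal R(M_*)}\mathbb P_M\big(\|\widetilde\Theta_T(a)-\Theta(a)\|\ge r\big)\,da\ge c\,h_T^\beta .$$

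### Proof of Proposition 4.6

*Near ties.* After scaling, $a_0,a_1\in B$. Let $W\subset B$ be the closed $\varrho$-neighbourhood of $[a_0,a_1]$. For small $\varrho$ there are $\kappa,r,\Delta_0>0$ such that:

- for $a\in W$, the Hessian of $\langle a,M_*\rangle$ is at most $-\kappa I$ on $U$;
- for $a\in W$, its maximiser $\theta(a)$ over $U$ is at distance at least $2r$ from $\partial U$;
- $\Delta(a_0+b)\ge\Delta_0$ and $\Delta(a_1+b)<0$ whenever $\|b\|\le\varrho$.

Let $h=h_T$ and $\epsilon=\kappa\tau h^\beta$, so that $\epsilon\le\Delta_0$ for large $T$. Put
$$A_0=\{a\in W:\ 0<\Delta(a)<\epsilon\}.$$
Every $a\in A_0$ is regular for $M_*$. The function $\Delta$ is Lipschitz, so each segment $[a_0+b,a_1+b]$ with $\|b\|\le\varrho$ meets $A_0$ in a set of length at least $c\epsilon$. Integrating over $b\perp a_1-a_0$ gives $\lambda(A_0)\ge c\epsilon$.

*Perturbations.* Translate the grid $2h\mathbb Z^d$ uniformly at random. A given point then lies within $h/4$ of a grid point, in the maximum norm, with probability $4^{-d}$. Hence, for some translation, the set $A$ of those $a\in A_0$ for which $\theta(a)$ has this property satisfies
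$$\lambda(A)\ge4^{-d}\lambda(A_0)\ge ch^\beta .$$
Let $z_j$ be the grid points with $z_j+[-h,h]^d\subset U$. For large $T$, each $a\in A$ has an index $j$ with $\theta(a)\in z_j+[-h/4,h/4]^d$.

Let $e$ be the value of $-\partial_1^2M_*$ at the centre of $U$, so that $\langle a,e\rangle\ge\kappa$ on $W$. Take
$$\Gamma_j^+=\{0\},\qquad\Gamma_j^-=\{-\tau h^\beta\chi((x-z_j)/h)\,e\}.$$
For small $\tau$, condition (4.2) holds and all the maps (4.3) lie in $\mathcal V_T(M_*,\eta)$.

*Location of the maximum.* Fix $a\in A$ with its index $j$. We have $\langle a,M\rangle\le\langle a,M_*\rangle$ everywhere, with equality outside $U$. If $\sigma_j=+$, equality also holds at $\theta(a)$, which is then the only maximiser.

Suppose that $\sigma_j=-$. On the cube $z_j+[-h/2,h/2]^d$, the function has been lowered by at least $\epsilon$. Elsewhere in $U$ we have $\|x-\theta(a)\|\ge h/4$, so $\langle a,M_*\rangle$ is already below its maximum by at least $\kappa h^2/32\ge\epsilon$. Thus
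$$\max_U\langle a,M\rangle\le\max_U\langle a,M_*\rangle-\epsilon<\sup_{\mathcal C\setminus U}\langle a,M\rangle,$$
because $\Delta(a)<\epsilon$. All maximisers therefore lie outside $U$.

Lemma 4.4 now applies with $E^+=\{\theta(a)\}$ and $E^-=\mathcal C\setminus U$. ∎

### Proof of Theorem 2.4

In case 1, $M_0$ switches by Lemma 4.5(i). In case 2, take as the subset the smooth maps that switch. It is open, and it is dense by Lemma 4.5(ii). In both cases, Proposition 4.6 with $M_*=M_0$ gives $R_T\ge cr^2h_T^\beta$ for every estimator. ∎

### Proof of Theorem 2.5

The processes $\mathbb P_M$, $M\in\mathcal V_T(M_0,\eta)$, satisfy the hypotheses of Lemma 4.2 with a common $L$, and $\Omega_T$ is sure. Let $a\in\mathcal R(M_0)$ have maximiser $\theta$, and suppose that
$$\langle a,M_0(\theta)-M_0(x)\rangle\ge\kappa(a)\|x-\theta\|^2\qquad(x\in\mathcal C).$$
The map $M-M_0$ is $h^{\beta-1}$-Lipschitz on $\mathcal C$. So every maximiser of $\langle a,M\rangle$ lies within $\|a\|h^{\beta-1}/\kappa(a)$ of $\theta$. Likewise, on $\mathcal E_T$ and with $\nu=1$,
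$$\|\widehat\Theta_T(a)-\theta\|\le(1+\xi(\theta))\,\|a\|h^{\beta-1}/\kappa(a).$$
By Lemma 4.2(ii),
$$R_T(\widehat\Theta_T)\le C\int_{\mathcal R(M_0)}\min\Big(1,\frac{\|a\|^2h^{2\beta-2}}{\kappa(a)^2}\Big)da+CT^{-2}.\tag{4.4}$$

*Part 1.* Write $a=(b,u)$ with $b\in\mathbb R^d$, and put $A(u)=\sum_iu_iA_i$. If $a$ is regular, then $A(u)$ is positive definite and $b\in A(u)\mathcal C$. We may take $2\kappa(a)$ to be the least eigenvalue of $A(u)$.

Since $A_1=I$, this eigenvalue is $u_1$ plus a function of the other $u_i$. So the set of $u$ in the unit ball with $0<\kappa\le t$ has measure at most $Ct$. For each such $u$, the possible vectors $b$ have measure at most $2^d\det A(u)\le Ct$. Hence
$$\lambda\{a\in\mathcal R(M_0):\ \kappa(a)\le t\}\le Ct^2 .$$
The integral in (4.4) is therefore at most
$$C\int_0^1\min(1,h^{2\beta-2}/y)\,dy\le Ch^{2\beta-2}\log T .$$

*Part 2.* Let $\epsilon$ be the $C^2$ distance from $M_0$ to $(x,-\|x\|^2/2)$, and let $a=(b,u)$ be regular. The gradient vanishes at $\theta$, so $\|b-u\theta\|\le C\epsilon\|a\|$. For small $\epsilon$ this forces $|u|\ge c\|a\|$.

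The Hessian equals $-uI+O(\epsilon\|a\|)$ throughout $\mathcal C$, and it is negative definite at $\theta$. So $u>0$, and we may take $\kappa(a)=c\|a\|$. The claim now follows from (4.4). ∎

### Proof of Corollary 2.6

Let $\mathcal O$ be an open $\|\cdot\|_\beta$-ball around $M_0$, of radius at most $\epsilon_0$ and so small that all its elements switch. For fixed $T$, the law of the record is continuous in $M$ for the total variation distance. The distance from a point to the set of maximisers is bounded, and is lower semicontinuous in $M$. By Fatou's lemma, the sets
$$\mathcal O_n=\{M\in\mathcal O:\ \mathbb E_M\mathcal L_2(\widetilde\Theta_T)\le n\,b_Th_T^\beta\ \text{ for all }T\ge n\}$$
are closed in $\mathcal O$. By Proposition 4.6, none of them contains a ball. Baire's theorem shows that their union has a dense complement in $\mathcal O$. ∎

## 5 Appendix

We verify the statements made about Example 2.2.

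*The function $s$.* Let $Q_x$ be the conditional law of $Y$ under $P_0$. Let $\widetilde\Psi(x,y)$ be $\Psi(y)\mathbb 1\{\|\Psi(y)\|\le R\}$ minus its mean under $Q_x$. By the moment bound, the matrix
$$\Sigma_R(x)=\int\widetilde\Psi\,\Psi^\top dQ_x$$
converges to the conditional covariance as $R\to\infty$, uniformly in $x$. For large $R$, the function $s=\Sigma_R^{-1}\widetilde\Psi$ is therefore bounded, and
$$\int s\,dQ_x=0,\qquad\int s\,\Psi^\top dQ_x=I .$$
So (2.1) has design density $f$ and regression function $M$. Its density with respect to $P_0$ lies in $[\frac12,\frac32]$. The moment and covariance bounds are thus preserved up to constants.

*The jump process.* A stationary renewal process with absolutely continuous spacings is ergodic, and independent marking preserves ergodicity. Every interval $(t-\delta,t]$ contains a renewal. Hence $(X_t,Y_t)$ has law $P_M$ and is independent of $\mathcal F_{t-\delta}$, which gives (A.2)–(A.4).

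*Existence of reference laws.* The $\psi_i$ are linearly independent modulo constants, so there are $k+1$ points whose images under $\Psi$ are affinely independent. Let $Y$ be uniform on these points, and let $X$ be independent of $Y$ and uniform on $\mathcal D$. This is a reference law with a constant regression function $\mu$. For any $M$ with $\|M\|_\beta<\infty$ and small $\epsilon_1>0$, formula (2.1) then gives a reference law with regression function $\mu+\epsilon_1M$.
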